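# Optimal Rates of Differentially Private Heavy-tailed Bandits and Experts against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of differentially private (DP) online learning when the rewards may react to the learner's past actions. Rewards need only a bounded $(1+v)$-th moment, for any $v>0$. The first part treats $K$-armed bandits. For bounded rewards the rate is $\sqrt{KT}+\min\{T,\sqrt{KT/\epsilon},K^{3/4}T^{1/4}/\epsilon\}$, so the price of privacy grows polynomially with the horizon even for two arms. For $v\le1$, in contrast, an adaptive adversary is no stronger than i.i.d. rewards. The second part gives the optimal rates for prediction from experts, under both pure and approximate DP. All these rates follow from one formula. The proofs use a tree-based learner that tolerates adversarial estimation errors, a square-root composition lemma for pure DP, and an adversary that forces the learner's actions to follow the public posterior of the best arm.

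## 1 INTRODUCTION

Multi-Armed Bandits (MAB) and prediction from experts are the basic models of sequential decision making. In recommendation, pricing and medicine, each reward is the response of a person, and the actions can be observed by others. This has motivated a long line of work on how much regret Differential Privacy (DP) costs.

The answer is well understood for i.i.d. rewards. For bounded rewards, privacy adds about $K/\epsilon$ to the regret of MAB (Sajed and Sheffet, 2019). For rewards with a $(1+v)$-th moment, $v\le1$, Tao et al. (2022) obtained regret $\tilde O((K/\epsilon)^{v/(1+v)}T^{1/(1+v)})$, which Wu et al. (2023a) proved optimal. For experts, the case of an oblivious adversary was recently settled by Asi et al. (2026).

However, people and markets react to what a system does. The standard model for this is the *adaptive adversary*, and there the price of privacy has remained unknown. The existing privacy lower bounds that exploit adaptivity are stated for more experts than rounds (Asi et al., 2023). Asi et al. (2025) leave the bandit case open, even for bounded rewards.

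We solve both problems for every moment order. Let $\omega=v/(1+v)$, with $\omega=1$ for bounded rewards. For $M\ge1$ define

$$\alpha(n)=\min\{1,(M/n)^{\omega}\},\qquad \Gamma(M)=\max_{n\in\mathbb N,\ \sqrt{KT}\le n\le T}\sqrt{Tn}\;\alpha(n).\tag{1}$$

Up to absolute constants,

$$\Gamma(M)\asymp\begin{cases}\min\{T,\ M^\omega T^{1-\omega}\},& v\le1,\\[2pt] \min\{T,\ \sqrt{MT},\ M^\omega K^{\frac14-\frac\omega2}T^{\frac34-\frac\omega2}\},& v\ge1.\end{cases}$$

Our contributions, for all $2\le K\le T$ and $0<\epsilon\le1$, are as follows.

- **Bandits (Section 4).** The minimax regret under $(\epsilon,\delta)$-DP is $\tilde\Theta(\sqrt{KT}+\Gamma(K/\epsilon))$ for every $0\le\delta\le\epsilon$.
- **Experts (Section 5).** The minimax regret is $\tilde\Theta(\sqrt T+\Gamma(K/\epsilon))$ under $\epsilon$-DP. It is $\tilde\Theta(\sqrt T+\Gamma(\sqrt K/\epsilon))$ under $(\epsilon,\delta)$-DP with $0<\delta\le1/T$.
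- **Consequences (Table 1).** The additive bound $\tilde O(\sqrt T+\mathrm{poly}(K)/\epsilon)$ is unattainable against adaptive adversaries. For bandits, finite variance is the exact threshold: adaptivity is free for $v\le1$, and can cost a polynomial factor for every $v>1$.

Here $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ and, for approximate-DP experts, of $\log(1/\delta)$. All proofs are in the appendix.

**Table 1.** Regret up to logarithmic factors. Every entry is capped at $T$.

| Problem | Earlier upper bound, weaker adversary | Optimal rate, adaptive adversary (this paper) |
|---|---|---|
| MAB, $v\le1$ | $(K/\epsilon)^\omega T^{1-\omega}$, i.i.d. (Tao et al., 2022) | $(K/\epsilon)^\omega T^{1-\omega}$ |
| MAB, $v>1$ | $\sqrt{KT}+(K/\epsilon)^\omega T^{1-\omega}$, i.i.d. (Wu et al., 2023b) | $\sqrt{KT}+\min\{\sqrt{KT/\epsilon},\ \epsilon^{-\omega}K^{\frac14+\frac\omega2}T^{\frac34-\frac\omega2}\}$ |
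| MAB, bounded | $\sqrt{KT/\epsilon}$, oblivious (Asi et al., 2025) | $\sqrt{KT}+\min\{\sqrt{KT/\epsilon},\ K^{3/4}T^{1/4}/\epsilon\}$ |
| Experts, bounded, $\epsilon$-DP | $\sqrt T+1/\epsilon$, oblivious (Asi et al., 2026) | $\sqrt T+\min\{\sqrt{KT/\epsilon},\ K^{3/4}T^{1/4}/\epsilon\}$ |
| Experts, bounded, $(\epsilon,\delta)$-DP | as above | $\sqrt T+\min\{K^{1/4}\sqrt{T/\epsilon},\ (KT)^{1/4}/\epsilon\}$ |

## 2 RELATED WORK

Private adversarial bandits were studied by Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017), who obtained regret $\tilde O(\sqrt{KT}/\epsilon)$. Asi et al. (2025) improved this to $O(\sqrt{KT/\epsilon})$ for oblivious adversaries. Their method holds one arm for a whole batch, which an adaptive adversary can exploit.

For experts, Jain and Thakurta (2014) and Dwork and Roth (2014) obtained $\tilde O(\sqrt T/\epsilon)$ under approximate DP. Agarwal and Singh (2017) obtained $\tilde O(\sqrt T+K/\epsilon)$. Their proof replaces the noise by a single draw, which is valid for a fixed reward sequence. The bound has also been quoted for adaptive adversaries (Asi et al., 2023, Table 1), and Theorem 6 shows that no algorithm attains it there.

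The closest lower bounds are those of Asi et al. (2023). For $K\ge2T$ they prove $\tilde\Omega(\min\{T,\epsilon^{-2}\})$ under approximate DP, and $\Omega(T)$ under pure DP with $\epsilon\le1/10$. Like them we use fingerprinting, in the form of Dwork et al. (2015) and Steinke and Ullman (2017). That adaptive participants can profit from privacy noise was shown for prediction markets by Cummings et al. (2016).

Our algorithms build on several known ideas:

- Tao et al. (2022) combined truncation (Bubeck et al., 2013) with the Tree-based mechanism (Dwork et al., 2010; Chan et al., 2011). Their threshold grows with time. Ours, and also our learning rate, depend on the level of the tree.
- Learners nested on a tree appear in work on swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024).
- Sampling from exponential weights is itself private (Dwork and Roth, 2014).
- The regularizer combining entropy and a log-barrier is due to Bubeck et al. (2018). Our bonus is in the spirit of Lee et al. (2020) and Zimmert and Lattimore (2022).
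- Rare extra randomness is a known way to obtain pure DP (Lin et al., 2025). That work post-processes a finished output, whereas Lemma 2 applies to an ongoing interaction.

## 3 PRELIMINARIES

### 3.1 Heavy-tailed Rewards and Adaptive Adversaries

In round $t$ the adversary chooses a distribution for the reward vector $r_t\in\mathbb R^K$. It may use its own coins and all earlier actions and rewards. The distribution must satisfy

$$\mathbb E|r_t(i)|^{1+v}\le1\quad\text{for all }i\in[K],\tag{2}$$

where $v=\infty$ means $|r_t(i)|\le1$. Let $\mu_t\in[-1,1]^K$ be its mean. The learner simultaneously chooses $a_t\in[K]$, and $r_t$ is drawn with fresh randomness. The learner observes $r_t(a_t)$ in MAB, and all of $r_t$ in the experts problem. It knows $v$ and $T$. The regret is

$$\mathcal R_T=\mathbb E\Big[\max_i\sum_{t=1}^T\mu_t(i)-\sum_{t=1}^T\mu_t(a_t)\Big].$$

When $r_t=\mu_t$, this is the usual expected regret. Our lower bounds also hold with the maximum outside the expectation. All constants below are absolute.

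### 3.2 Differential Privacy

A *reward rule* is a sequence of maps $f_t:[K]^{t-1}\to\mathbb R^K$, which sets $r_t=f_t(a_1,\dots,a_{t-1})$. Two rules are adjacent if they differ at one $t$.

**Definition 1** (Asi et al., 2023). An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P_f[a_{1:T}\in\mathcal O]\le e^\epsilon\,\mathbb P_{f'}[a_{1:T}\in\mathcal O]+\delta$ for all adjacent rules $f,f'$ and all sets $\mathcal O$. It is $\epsilon$-DP if $\delta=0$.

For $\delta=0$ this is ordinary event-level DP for fixed reward streams. Indeed, the probability of $a_{1:T}$ under $f$ equals its probability under the fixed stream $r_t=f_t(a_{1:t-1})$.

## 4 DP HEAVY-TAILED MAB AGAINST ADAPTIVE ADVERSARIES

Tree-based algorithms reuse noise over many rounds, and truncation biases their estimates. An adaptive adversary can align the rewards with both errors. We therefore begin with a learner that needs neither independent nor unbiased errors.

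Let $J=2^m$ be the largest power of two not exceeding $\sqrt{T/K}$. Divide time into $J$ *batches* of length $n_0=\lceil T/J\rceil$, padding with zero rewards. The batches are the leaves of a binary tree. A *block* of level $\ell$ is the set of $2^\ell$ batches below a node. A *left block* $I$ is a left child, and $I'$ denotes its sibling. Writing $\Gamma=\Gamma(M)$, put

$$L=10\log(2T),\quad n_\ell=2^\ell n_0,\quad \alpha_\ell=\alpha(n_\ell),\quad B_\ell=\frac{n_\ell\alpha_\ell}M,\quad \gamma_\ell=2^{(\ell-m)/2}.$$

Let $[x]_B=x\,\mathbb I_{|x|\le B}$. Each batch $j$ has a base distribution $q_j$. For a block $I=\{j,\dots,j'\}$, let $q_I=q_j$ and $q_I^+=q_{j'+1}$.

> **Algorithm 1: Multi-scale Tree-based Learner**
>
> **Input:** a convex set $\Omega$ of distributions, a regularizer with Bregman divergence $D$, and $\Lambda>0$.
>
> Let $q_1$ be uniform. For $j=1,\dots,J$:
> 1. Play batch $j$ with base distribution $q_j$.
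> 2. If $j<J$, let $I$ be the unique left block ending at $j$, and let $\ell$ be its level. Obtain a vector $U_I$ and set
> $$q_{j+1}=\arg\max_{x\in\Omega}\ \langle x,U_I\rangle-(\ell+1)\Lambda\,D(x,q_I).$$

For the analysis, fix a comparator $u\in\Omega$, set $q_{J+1}=u$, and write

$$G_I=\sum_{t\in I}\mu_t,\qquad \Delta_I=q_I^+-q_I,\qquad D_I=D(q_I^+,q_I),\qquad \mathcal D=\sum_{\text{all blocks}}D_I.$$

Here $t\in I$ ranges over the rounds of the block. A subscript $j$ stands for the block $\{j\}$.

**Lemma 1.** For arbitrary vectors $U_I$ and every $u\in\Omega$,

$$\sum_j\langle u-q_j,G_j\rangle\le(m+1)\Lambda D(u,q_1)-\Lambda\mathcal D+\sum_j\langle\Delta_j,G_j\rangle+\sum_{I\text{ left}}\langle\Delta_{I'},G_I-U_I\rangle.$$

The term $-\Lambda\mathcal D$ arises because shorter blocks have larger learning rates. It pays the learner whenever $q$ moves, at any scale. As a result, estimation errors cost only their *squares*, whatever their signs.

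The remaining term $\sum_j\langle\Delta_j,G_j\rangle$ is the cost of standing still within a batch. To cancel it we react to the rewards inside the batch, relying on the randomness of the actions for privacy. Over $n_0$ rounds, advanced composition would lose a factor $\sqrt{n_0}$, but gives only approximate DP. The next lemma obtains a square root under pure DP. It inserts fictitious rewards with very small probability.

For a finite set $\mathcal V$ of vectors, let $H=L+\log|\mathcal V|$. The *phantom* of $\mathcal V$ is

$$W=\frac{8H}\epsilon(w_1+\dots+w_N),$$

where the $w_i$ are independent and uniform in $\mathcal V$, and independently $\mathbb P[N=k]=(1-e^{-L})e^{-kL}$ for $k\ge0$. Thus $W=0$ with probability at least $1-e^{-L}$.

**Lemma 2.** Let $f$ be a smooth function with values in $(0,1]$. Suppose that $\frac{d^2}{d\theta^2}\log f(y+\theta w)\ge-\epsilon^2/(32H)$ for all $y,\theta$ and $w\in\mathcal V$. Then $F(y)=\mathbb Ef(y+W)$ satisfies $F(y+z)\le e^{\epsilon/2}F(y)$ for all $y$ and all $z\in2\,\mathrm{conv}(\mathcal V)$.

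For bandits take $M=K/\epsilon$ and, for sufficiently large constants $C_1,C_2$,

$$\lambda=C_1L^2(\sqrt{KT}+\Gamma)/K,\qquad\Lambda=C_2L^2\lambda.$$

Let $\Omega$ be the set of distributions with all entries at least $1/T$. The regularizer is $\psi(x)=\sum_i(Kx(i)\log x(i)-\log x(i))$. Write

$$h_q(i)=K+1/q(i),\qquad w_q(i)=1+Kq(i),\qquad \rho_I(i)=\max_{j\in I}1/q_j(i).$$

Estimates are poor for an arm whose probability dips inside a block, so we add a bonus. Call batch $j>1$ a *move* of arm $i$ if $q_j(i)/q_{j'}(i)\notin[1/2,2]$, where $j'$ is the previous move of $i$, or $1$ if there is none. Set $b_j(i)=1/q_j(i)$ at moves and $b_j(i)=0$ otherwise. Let $b_I=\sum_{j\in I}b_j$.

> **Algorithm 2: DP Robust Multi-scale Bandit**
>
> Run Algorithm 1 with the following two procedures.
>
> **Playing a batch with base $q$.** Set $S=0\in\mathbb R^K$ and $\sigma_{ik}=\lambda(h_q(i)+h_q(k))$. Draw a fresh phantom $W$ of $\mathcal V=\{\pm B_0e_s:s\le n_0\}\subset\mathbb R^{n_0}$. In the $s$-th round $t$ of the batch, draw $i,k$ independently from $q$ and toss a fair coin.
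> 1. *Heads (sampling round).* Pull $i$. Add $2([r_t(i)]_{B_0}+W_s)/q(i)$ to $S(i)$.
> 2. *Tails (duel).* Pull $a\in\{i,k\}$ with probability proportional to $\exp\big(S(a)/(\sigma_{ik}(1+s/n_0))\big)$. Discard the reward.
> 3. *Cap.* If any arm $a$ has appeared in more than $Ln_0w_q(a)/K$ earlier pairs of the batch, a duel simply pulls $i$.
>
> **Reporting a left block $I$ of level $\ell$.** Let $\hat r_t^\ell=2[r_t(i)]_{B_\ell}\,e_i/q(i)$ if $t$ is a sampling round with arm $i$ and base $q$. Otherwise let $\hat r^\ell_t=0$. With independent noise, set
> $$Y_I(i)=\sum_{t\in I}\hat r_t^\ell(i)+\mathrm{Lap}\Big(\frac{8LB_\ell\,\rho_I(i)}\epsilon\Big),\qquad U_I=Y_I+(2(m-\ell)-1)\lambda\,b_I.$$

**Theorem 1.** Algorithm 2 is $\epsilon$-DP.

Let $\hat G_j$ be the sum of $\hat r_t^0$ over batch $j$.

**Lemma 3.** With probability at least $1-1/T$, for every arm $i$, batch $j$ and left block $I$ of level $\ell$,

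$$|\hat G_j(i)-G_j(i)|\le\tfrac14\lambda\gamma_0\,h_{q_j}(i),\qquad |Y_I(i)-G_I(i)|\le\tfrac14\lambda\gamma_\ell\,(K+\rho_I(i)).$$

**Theorem 2 (MAB Upper Bound).** Against every adaptive adversary satisfying (2), Algorithm 2 has

$$\mathcal R_T=O\big(L^6(\sqrt{KT}+\Gamma(K/\epsilon))\big).$$

This rate is optimal, even under approximate DP.

**Theorem 3 (MAB Lower Bound).** Let $0\le\delta\le\epsilon$. For every $(\epsilon,\delta)$-DP bandit algorithm there is an adaptive adversary satisfying (2) such that

$$\mathcal R_T=\Omega\big(\sqrt{KT}+\Gamma(K/\epsilon)\big).$$

We sketch the idea. The adversary uses $T/n$ windows of length $n$. In each window it plants a fresh bias of order $\alpha(n)$, just too small for a private learner to reveal. The best arm is determined by the sum of the biases, so it gains about $\sqrt{T/n}\cdot n\alpha(n)$.

The adversary also adds a *steering* reward, computed from past actions. It punishes any gap between the learner's expected action and the public posterior mean of the comparator. The learner can then profit only by correlating the random fluctuations of its actions with the bias. When $n\ge\sqrt{KT}$, a useful correlation would be visible in those actions, which privacy forbids.

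**Remark 1.** The quantity $n\alpha(n)$ is the privacy term of the i.i.d. regret at horizon $n$. Formula (1) says that an adaptive adversary can charge it $\sqrt{T/n}$ times, at any scale $n\ge\sqrt{KT}$. For $v\le1$ the worst scale is $n=T$, so the rate of Tao et al. (2022) needs no stochastic assumption. For bounded rewards, privacy is free up to logarithms exactly when $\epsilon\gtrsim(K/T)^{1/4}$. The i.i.d. threshold is $(K/T)^{1/2}$.

## 5 DP HEAVY-TAILED EXPERTS AGAINST ADAPTIVE ADVERSARIES

With full information, duels and bonuses are unnecessary. Let $L_\delta=\log(e/\delta)$ and use the following parameters.

| | $M$ | $\lambda$ | Noise per coordinate at level $\ell$ |
|---|---|---|---|
| $\epsilon$-DP | $K/\epsilon$ | $C_1L^2(\sqrt T+\Gamma)$ | $\mathrm{Lap}(4Ln_\ell\alpha_\ell)$ |
| $(\epsilon,\delta)$-DP | $\sqrt K/\epsilon$ | $C_1L^2(\sqrt T+\Gamma\sqrt{L_\delta})$ | $\mathcal N(0,\,36LL_\delta\,n_\ell^2\alpha_\ell^2)$ |

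Let $\mathcal V\subset(\mathbb R^K)^{n_0}$ consist of the sequences with one entry in $\{\pm B_0\}^K$ and all other entries zero.

> **Algorithm 3: DP Robust Multi-scale Experts**
>
> Run Algorithm 1 on the full simplex with $D=\mathrm{KL}$ and $\Lambda=4\lambda$.
>
> **Playing a batch with base $q$.** Set $S=0$. For pure DP draw a fresh phantom $W$ of $\mathcal V$. For approximate DP set $W=0$. In the $s$-th round $t$, choose $a$ with probability proportional to $q(a)\exp\big(S(a)/(\lambda(1+s/n_0))\big)$. Then add $[r_t]_{B_0}+W_s$ to $S$.
>
> **Reporting a left block $I$ of level $\ell$.** Let $U_I$ be $\sum_{t\in I}[r_t]_{B_\ell}$ plus independent noise from the table. Truncation is coordinatewise.

**Theorem 4.** The two versions of Algorithm 3 are $\epsilon$-DP and $(\epsilon,\delta)$-DP, respectively.

**Theorem 5 (Experts Upper Bound).** Against every adaptive adversary satisfying (2), their regrets are respectively

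$$O\big(L^4(\sqrt T+\Gamma(K/\epsilon))\big)\qquad\text{and}\qquad O\big(L^4(\sqrt T+\sqrt{L_\delta}\,\Gamma(\sqrt K/\epsilon))\big).$$

**Theorem 6 (Experts Lower Bound).** Every $\epsilon$-DP algorithm has regret $\Omega(\sqrt T+\Gamma(K/\epsilon))$ against some adaptive adversary satisfying (2). For $\delta\le1/T$, every $(\epsilon,\delta)$-DP algorithm has regret $\Omega(\sqrt T+\Gamma(\sqrt K/\epsilon))$ against some such adversary.

**Remark 2.** Take two experts, bounded rewards and $\epsilon=T^{-1/2}$. The optimal regret is $\tilde\Theta(\sqrt T)$ against oblivious adversaries and $\tilde\Theta(T^{3/4})$ against adaptive ones. At the other extreme, $K=T$, Theorem 6 shows that the $\tilde O(\sqrt T/\epsilon)$ bound of Jain and Thakurta (2014) is optimal whenever it is below $T$. Under pure DP the privacy term is the same for experts as for bandits, so full information does not reduce it.

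## 6 CONCLUSIONS

We determined the minimax regret of private bandits and experts against adaptive adversaries, for all moment orders and for pure and approximate DP. In each case the rate is given by the error of private mean estimation at the worst time scale between $\sqrt{KT}$ and $T$.

Our bounds match only up to logarithmic factors, which we have not optimized. The algorithms need to know $v$ and the moment bound. It also remains open whether a formula like (1) holds in reinforcement learning.

## References

- Agarwal, Singh (2017). The price of differential privacy for online learning. ICML.
- Asi, Feldman, Kale, Koren, Singhal, Talwar (2026). A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.
- Asi, Feldman, Koren, Talwar (2023). Private online prediction from experts: separations and faster rates. COLT.
- Asi, Raman, Talwar (2025). Faster rates for private adversarial bandits. arXiv:2505.21790.
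- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. IEEE Trans. Inf. Theory.
- Bubeck, Cohen, Li (2018). Sparsity, variance and curvature in multi-armed bandits. ALT.
- Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.*
- Chan, Shi, Song (2011). Private and continual release of statistics. ACM TISSEC.
- Cummings, Pennock, Wortman Vaughan (2016). The possibilities and limitations of private prediction markets. EC.
- Dagan, Daskalakis, Fishelson, Golowich (2024). From external to swap regret 2.0. STOC.
- Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. STOC.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
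- Dwork, Smith, Steinke, Ullman, Vadhan (2015). Robust traceability from trace amounts. FOCS.
- Freedman (1975). On tail probabilities for martingales. Ann. Probab.
- Jain, Thakurta (2014). (Near) dimension independent risk bounds for differentially private learning. ICML.
- Lee, Luo, Wei, Zhang (2020). Bias no more. NeurIPS.
- Lin, Wang, Ma, Wang (2025). Purifying approximate differential privacy with randomized post-processing. arXiv.
- Peng, Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. STOC.
- Sajed, Sheffet (2019). An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML.
- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. FOCS.
- Tao, Wu, Zhao, Wang (2022). Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. AISTATS.
- Tossou, Dimitrakakis (2017). Achieving privacy in the adversarial multi-armed bandit. AAAI.
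- Wu, Zhou, Chowdhury, Wang (2023a). Differentially private episodic reinforcement learning with heavy-tailed rewards. ICML.
- Wu, Zhou, Tao, Wang (2023b). On private and robust bandits. NeurIPS.
- Zimmert, Lattimore (2022). Return of the bias. COLT.

## A TECHNICAL LEMMAS

The definitions give $\sqrt{KT}\le n_0\le3\sqrt{KT}$, $Jn_0\le2T$ and $2m+1\le L$. The algorithms use only level $0$ and the levels $\ell<m$, and for these $n_\ell\le T$. Since $\gamma_\ell^2=n_\ell/(Jn_0)$, formula (1) gives, at these levels,

$$\sqrt{n_\ell}\le\gamma_\ell\sqrt{2T},\qquad n_\ell\alpha_\ell\le\sqrt2\,\gamma_\ell\Gamma,\qquad n_0B_0^2=\frac{n_0^3\alpha_0^2}{M^2}\le\frac{9K\Gamma^2}{M^2}.\tag{3}$$

The numbers $\gamma_\ell^2$ sum to $1$ over the blocks of each level.

**Lemma 4** (Freedman, 1975). Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $s^2$. With probability at least $1-2e^{-L}$, their sum is at most $s\sqrt{2L}+bL$ in absolute value.

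**Lemma 5.** If a random variable $r$ satisfies (2), then $|\mathbb Er-\mathbb E[r]_{B_\ell}|\le\alpha_\ell$ and $\mathbb E[r]_{B_\ell}^2\le1+n_\ell\alpha_\ell^2/M$.

*Proof.* If $n_\ell\le M$, then $\alpha_\ell=1$ and $B_\ell\le1$, and both claims are immediate. Let $n_\ell>M$. If $v=\infty$, then $B_\ell=1$ and nothing is truncated. Otherwise $B_\ell=(n_\ell/M)^{1/(1+v)}$, so the bias is at most $B_\ell^{-v}=\alpha_\ell$. The second moment is at most $1$ if $v\ge1$, and at most $B_\ell^{1-v}=n_\ell\alpha_\ell^2/M$ if $v<1$. ∎

**Lemma 6.** Let $\pi$ be a distribution with full support on a finite set. For $s\le n$, let $\|z_s\|_\infty\le\sigma$ and $\|\beta_s\|_\infty\le\alpha$. Put $S_s=z_1+\dots+z_s$, $\sigma_s=\sigma(1+s/n)$ and $\pi_s\propto\pi\exp(S_{s-1}/\sigma_s)$. For every distribution $x$,

$$\sum_s\langle\pi_s-\pi,z_s+\beta_s\rangle+\frac1\sigma\Big(n^2\alpha^2+\sum_s\langle\pi_s,z_s^2\rangle\Big)\ \ge\ \langle x-\pi,S_n\rangle-2\sigma\,\mathrm{KL}(x\|\pi).$$

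*Proof.* Let

$$P_s(S)=\sigma_s\log\langle\pi,e^{S/\sigma_s}\rangle=\max_x\{\langle x,S\rangle-\sigma_s\mathrm{KL}(x\|\pi)\}.$$

From $e^y\le1+y+y^2$ for $|y|\le1$,

$$P_s(S_s)\le P_s(S_{s-1})+\langle\pi_s,z_s\rangle+\langle\pi_s,z_s^2\rangle/\sigma.$$

The maximum defining $P_s(S_{s-1})$ is attained at $\pi_s$. Hence $P_s(S_{s-1})\le P_{s-1}(S_{s-1})-\frac\sigma n\mathrm{KL}(\pi_s\|\pi)$. By Pinsker's inequality,

$$\tfrac\sigma n\mathrm{KL}(\pi_s\|\pi)\ge\alpha\|\pi_s-\pi\|_1-\tfrac{n\alpha^2}{2\sigma}\ge-\langle\pi_s-\pi,\beta_s\rangle-\tfrac{n\alpha^2}{2\sigma}.$$

Sum over $s$, use $P_0(0)=0$ and $P_n(S_n)\ge\langle x,S_n\rangle-2\sigma\mathrm{KL}(x\|\pi)$, and subtract $\langle\pi,S_n\rangle$. ∎

**Lemma 7.** Let $D=\sum_iD^{(i)}$ be the divergence of the bandit regularizer $\psi$, split by coordinate. For $x,q\in\Omega$ and $y_i=x(i)/q(i)-1$,

$$D^{(i)}(x,q)\ge\tfrac18w_q(i)\min\{y_i^2,|y_i|\}.\tag{4}$$

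If $0\le\gamma\le1$ and $|E(i)|\le\gamma h_q(i)$ for all $i$, then

$$|\langle x-q,E\rangle|\le2K\gamma^2+8D(x,q).\tag{5}$$

*Proof.* The second derivative of a coordinate of $\psi$ is $K/z+1/z^2$. This is at least $w_q(i)/(4q(i)^2)$ for $z\le2q(i)$, which proves (4) for $y_i\le1$. For $y_i>1$, use that $D^{(i)}$ is convex in $y_i$ and vanishes at $0$. For (5), use $q(i)h_q(i)=w_q(i)$, $\sum_iw_q(i)=2K$ and $\gamma|y|\le\gamma^2+\min\{y^2,|y|\}$. ∎

## B OMITTED PROOFS FOR SECTION 4 (bandits)

### Proof of Lemma 1

For a batch $j$, let $x_\ell^j=q_I^+$, where $I$ is the level-$\ell$ block containing $j$. Then $x_0^j=q_{j+1}$ and $x_m^j=u$. The difference $x^j_{\ell+1}-x^j_\ell$ equals $\Delta_{I'}$ if $I$ is a left block, and $0$ otherwise. Therefore

$$\sum_j\langle u-q_j,G_j\rangle=\sum_j\langle\Delta_j,G_j\rangle+\sum_{I\text{ left}}\langle\Delta_{I'},G_I\rangle.$$

For a left block of level $\ell$, first-order optimality of $q_I^+$ and the three-point identity give

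$$\langle\Delta_{I'},U_I\rangle\le(\ell+1)\Lambda\,(D_{I\cup I'}-D_I-D_{I'}).$$

Let $\mathcal D_\ell$ be the sum of $D_I$ over level $\ell$. The right-hand sides add up to

$$\Lambda\sum_{\ell<m}(\ell+1)(\mathcal D_{\ell+1}-\mathcal D_\ell)=(m+1)\Lambda\mathcal D_m-\Lambda\mathcal D,$$

and $\mathcal D_m=D(u,q_1)$. ∎

### Proof of Lemma 2

Let $\tau=8H/\epsilon$ and $\kappa=\epsilon^2/(32H)$. Since $N$ is geometric,

$$F(y)=(1-e^{-L})f(y)+e^{-H}\sum_{w\in\mathcal V}F(y+\tau w).$$

Hence $F(y+\tau w)\le e^HF(y)$ for each $w\in\mathcal V$.

For every value of $W$, the function $\theta\mapsto e^{\kappa\theta^2/2}f(y+W+\theta w)$ is log-convex. By Hölder's inequality, so is its expectation. Thus $\chi(\theta)=\log F(y+\theta w)+\kappa\theta^2/2$ is convex, and $\chi(\tau)-\chi(0)\le H+\kappa\tau^2/2=2H$. For $0\le\theta\le\tau$ we get

$$\log F(y+\theta w)-\log F(y)\le\chi(\theta)-\chi(0)\le2H\theta/\tau=\epsilon\theta/4.$$

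This holds for every $y$, so chaining extends it to all $\theta\ge0$. Finally write $z=\sum_w\theta_ww$ with $\theta_w\ge0$ and $\sum_w\theta_w=2$, and chain over $w$. ∎

### Proof of Theorem 1

It suffices to consider fixed reward streams. We bound the likelihood ratio of a larger transcript, consisting of all pairs, coins, actions and vectors $Y_I$. This transcript determines all $q_j$, all noise scales and all caps. Its density is the product of:

- factors for the pairs and coins, which do not depend on the rewards;
- a Laplace factor for each $Y_I$;
- a factor $\mathbb Ef(y+W)$ for each batch. Here $y_s$ is the truncated reward of its $s$-th round if that is a sampling round, and $0$ otherwise. The function $f$ is the product of the probabilities of the observed duel outcomes.

Change $r_t$. Nothing changes unless $t$ is a sampling round. In that case, at each level at most one left block is affected, in one coordinate $i$, by at most $4B_\ell\rho_I(i)$. The Laplace factors therefore change by a factor of at most $e^{m\epsilon/(2L)}\le e^{\epsilon/2}$.

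In the batch containing $t$, the vector $y$ changes by an element of $2\,\mathrm{conv}(\mathcal V)$. We check the hypothesis of Lemma 2. If round $s$ samples arm $i$, adding $\theta B_0$ to $y_s$ adds $2\theta B_0/q(i)$ to $S(i)$. In each later uncapped duel containing $i$, the logit then changes at rate at most $2B_0/(\lambda w_q(i))$. There are at most $2Ln_0w_q(i)/K$ such duels. The log-sigmoid has second derivative at least $-1/4$. So, by (3),

$$-\frac{d^2}{d\theta^2}\log f\le\frac{2Ln_0B_0^2}{K\lambda^2}\le\frac{18L\epsilon^2\Gamma^2}{(K\lambda)^2}\le\frac{\epsilon^2}{32H},$$

because $H\le2L$ and $C_1$ is large. This factor thus changes by at most $e^{\epsilon/2}$. ∎

### Proof of Lemma 3

Fix a block $I$ of level $\ell$, an arm $i$, and a power of two $\varrho\in[1,2T]$. Center $\hat r_t^\ell(i)$ at its conditional mean. Multiply by the predictable indicator that the current base satisfies $1/q(i)\le\varrho$. The resulting martingale differences are bounded by $3B_\ell\varrho$. By Lemma 5 and $M\ge K$, their variances sum to at most $2\varrho(n_\ell+n_\ell^2\alpha_\ell^2/K)$.

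Apply Lemma 4 for all $I,i,\varrho$, and bound every Laplace variable by $L$ times its scale. The total failure probability is at most $1/T$. Now take the smallest $\varrho\ge\rho:=\rho_I(i)$, so that all indicators equal one. Including the truncation bias, the error is at most

$$n_\ell\alpha_\ell+O\Big(\sqrt{L\rho\,(n_\ell+n_\ell^2\alpha_\ell^2/K)}+L^2B_\ell\rho/\epsilon\Big).$$

We have $B_\ell/\epsilon=n_\ell\alpha_\ell/K$ and $\sqrt{K\rho}\le K+\rho$. So the error is at most

$$O(L^2)\,\frac{\sqrt{Kn_\ell}+n_\ell\alpha_\ell}K\,(K+\rho).$$

By (3), this is at most $\frac14\lambda\gamma_\ell(K+\rho)$ for large $C_1$. The bound for $\hat G_j$ is the case $\ell=0$ without noise. ∎

### Proof of Theorem 2

**Step 1: reduction to a pathwise bound.** Write $\hat r_t=\hat r_t^0$ and $\beta_t=\mu_t-\mathbb E[\hat r_t\mid\text{past}]$, so that $\|\beta_t\|_\infty\le\alpha_0$. Here the past includes the learner's earlier coins and the adversary's choice of distribution for round $t$.

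Consider batch $j$, with base $q$. Let $\pi_t^{ik}$ be the distribution of the duel between $i$ and $k$, computed with no phantom and no cap. Put

$$\bar p_t=\tfrac12q+\tfrac12\sum_{i,k}q(i)q(k)\,\pi_t^{ik},\qquad X_j=\sum_{t\in j}\langle\bar p_t-q,\hat r_t+\beta_t\rangle.$$

Arm $a$ appears in a pair with probability at most $2q(a)\le2w_q(a)/K$. By a Chernoff bound, it exceeds its cap with probability at most $e^{4-L}$. So with probability at least $1-1/T$, no cap is exceeded and all phantoms vanish. Then $\bar p_t$ is the conditional law of $a_t$ in every round. Since $\bar p_t$ is predictable,

$$\mathcal R_T\le\mathbb E\Big[\max_i\sum_jG_j(i)-\sum_j\langle q_j,G_j\rangle-\sum_jX_j\Big]+2.\tag{6}$$

Apply Lemma 6 to each pair $i\ne k$, with uniform prior, $\sigma=\sigma_{ik}$ and $x=(\frac{1+\zeta_i}2,\frac{1-\zeta_i}2)$, where $|\zeta_i|\le1$. Its hypothesis holds because $2B_0\le\lambda$. Also $\mathrm{KL}(x\|\pi)\le\zeta_i^2$. Summing with weights $q(i)q(k)/2$ gives, pathwise and for all $\zeta\in[-1,1]^K$,

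$$X_j+Z_j\ge\sum_{i,k}q(i)q(k)\Big(\frac{\zeta_i}4\big(\hat G_j(i)-\hat G_j(k)\big)-\sigma_{ik}\zeta_i^2\Big),\tag{7}$$

where

$$Z_j=\sum_{i,k}\frac{q(i)q(k)}{2\sigma_{ik}}\Big(n_0^2\alpha_0^2+\sum_{t\in j}\big(\hat r_t(i)^2+\hat r_t(k)^2\big)\Big).$$

Including the terms $i=k$ only weakens (7).

We have $\sigma_{ik}\ge2\lambda K$, and Lemma 5 gives $q(i)\,\mathbb E[\hat r_t(i)^2\mid\text{past}]\le2(1+n_0\alpha_0^2/K)$. With (3),

$$\sum_j\mathbb EZ_j=O\Big(\frac{KT+\Gamma^2}{\lambda K}\Big)=O(\lambda K).$$

By (6), it remains to bound the expectation of

$$Q=\max_i\sum_jG_j(i)-\sum_j\langle q_j,G_j\rangle-\sum_j(X_j+Z_j).$$

Taking $\zeta=0$ in (7) shows that $Q\le2T$ always. The failure event of Lemma 3 therefore contributes at most $2$. From now on we work on the event of that lemma.

Let $i^*$ be the best arm and $u=(1-K/T)e_{i^*}+\mathbf 1/T$. Replacing $e_{i^*}$ by $u$ costs at most $2K$, and $D(u,q_1)=\psi(u)\le K\log T$. We now bound the last two sums in Lemma 1.

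**Step 2: batches.** Let $q=q_j$ and $y_i=q_{j+1}(i)/q(i)-1$. Since $\sum_iq(i)y_i=0$,

$$\langle\Delta_j,\hat G_j\rangle=\sum_{i,k}q(i)q(k)\,y_i\big(\hat G_j(i)-\hat G_j(k)\big).$$

In (7), take $\zeta_i=4y_i$ if $|y_i|\le1/4$, and $\zeta_i=0$ otherwise. For the latter arms, note that $|\hat G_j(a)|\le n_0+\lambda h_q(a)/4\le\lambda h_q(a)$ for every $a$. Hence $|\hat G_j(i)-\hat G_j(k)|\le\sigma_{ik}$. The two cases together give

$$\langle\Delta_j,\hat G_j\rangle\le X_j+Z_j+16\sum_{i,k}q(i)q(k)\,\sigma_{ik}\min\{y_i^2,|y_i|\}.$$

Now $\sum_kq(k)\sigma_{ik}=\lambda(h_q(i)+2K)\le3\lambda h_q(i)$. By (4), the last term is at most $384\lambda D_j$. By (5), $\langle\Delta_j,G_j-\hat G_j\rangle\le\lambda(2K\gamma_0^2+8D_j)$. Thus

$$\sum_j\langle\Delta_j,G_j\rangle\le\sum_j(X_j+Z_j)+2\lambda K+392\lambda\mathcal D.\tag{8}$$

**Step 3: left blocks.** Each $q_j(i)$ is within a factor $2$ of its value at the latest move up to batch $j$, or at batch $1$ if there is none. For $j\in I$, either this move lies in $I$, or the first batch of $I$ has the same reference value. Hence $\rho_I(i)\le4/q_I(i)+2b_I(i)$. By Lemma 3 we can write

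$$G_I-Y_I=E_I+\tilde E_I,\qquad |E_I(i)|\le\lambda\gamma_\ell\,h_{q_I}(i),\qquad|\tilde E_I(i)|\le\lambda b_I(i).$$

We have $\Delta_{I'}=\Delta_{I\cup I'}-\Delta_I$, and both $I\cup I'$ and $I$ start at $q_I$. Two applications of (5) per block give

$$\sum_{I\text{ left}}\langle\Delta_{I'},E_I\rangle\le4m\lambda K+16\lambda\mathcal D.\tag{9}$$

The vector $G_I-U_I-E_I$ lies coordinatewise between $-2(m-\ell)\lambda b_I$ and $-2(m-\ell-1)\lambda b_I$. With the nonnegative vectors $x_\ell^j$ from the proof of Lemma 1, this gives

$$\langle\Delta_{I'},G_I-U_I-E_I\rangle\le2\lambda\sum_{j\in I}\big\langle(m-\ell)x_\ell^j-(m-\ell-1)x_{\ell+1}^j,\ b_j\big\rangle.$$

At a level where $j$ lies in a right child, $x_{\ell+1}^j=x_\ell^j$, so the corresponding summand is nonnegative. Adding these summands and telescoping over $\ell$,

$$\sum_{I\text{ left}}\langle\Delta_{I'},G_I-U_I-E_I\rangle\le2\lambda m\sum_j\langle q_{j+1},b_j\rangle.\tag{10}$$

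**Step 4: counting moves.** By (4), $q_{j+1}(i)/q_j(i)\le2+8D_j^{(i)}$. So $\sum_j\langle q_{j+1},b_j\rangle$ is at most $8\mathcal D$ plus twice the total number of moves.

Let $j$ be a move of arm $i$, and let $j'$ be its previous move, or $1$. The interval $\{j',\dots,j-1\}$ is a disjoint union of at most $2m\le L$ blocks. Let $y_I=q_I^+(i)/q_I(i)-1$ for these blocks. Then $\sum_I|\log(1+y_I)|\ge\log2$.

If some $|y_I|\ge1/2$, then $D_I^{(i)}\ge1/32$. Otherwise $\sum_I|y_I|\ge1/3$, so (4) and Cauchy–Schwarz give $\sum_ID_I^{(i)}\ge1/(72L)$. Different moves of one arm use different blocks. Hence there are at most $72L\mathcal D$ moves, and (10) is $O(L^2\lambda\mathcal D)$.

Insert (8)–(10) into Lemma 1. For large $C_2$, the term $-\Lambda\mathcal D$ absorbs every multiple of $\mathcal D$. Therefore

$$Q\le2K+(m+1)\Lambda K\log T+(4m+2)\lambda K=O(L^4\lambda K).$$

The choice of $\lambda$ completes the proof. ∎

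### Proof of Theorem 3

The bound $\Omega(\sqrt{KT})$ holds without privacy, for Bernoulli rewards (Auer et al., 2002). We prove the bound $\Omega(\Gamma(M))$. Steps 1–3 hold for any $M$ and either type of feedback, and are reused for Theorem 6.

**Step 1: the adversary.** Let $n$ attain the maximum in (1), and put

$$d=\lfloor K/2\rfloor,\qquad N=\lfloor T/n\rfloor,\qquad\eta=10^{-3}\min\{1,M/n\},\qquad\nu=\eta n.$$

Then $K\le3d$, $N\ge T/(2n)$ and $dN\le n$. Identify the arms with $\pm e_1,\dots,\pm e_d\in\mathbb R^d$, and a leftover arm with $0$. Let $x_t$ be the vector played. Arm $x$ receives reward $\langle g_t,x\rangle$. There are $N$ windows of length $n$, after which all rewards are zero.

Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[-1,1]^d$. Let $u=\frac1d\,\mathrm{sign}(\sum_j\theta_j)$, which is a convex combination of arms. For $t$ in window $j$, define

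$$\mathcal F_t=\sigma(\theta_{1:j-1},x_{1:t-1}),\quad\bar u_t=\mathbb E[u\mid\mathcal F_t],\quad\bar x_t=\mathbb E[x_t\mid\mathcal F_t],\quad s_t=\mathrm{sign}(\bar u_t-\bar x_t).$$

These are defined recursively in $t$, as fixed functions of $(\theta_{1:j-1},x_{1:t-1})$. We set them to zero on impossible histories.

The *signal* of round $t$ is a fresh pair $(\xi_t,z_t)$. Here $\xi_t\sim\mathrm{Ber}(\eta)$ and, independently, $z_t\in\{\pm1\}^d$ has independent coordinates with mean $\theta_j$. Set

$$g_t=\tfrac12\big(\eta^{\omega-1}\xi_tz_t+s_t\big).$$

Condition (2) holds by Minkowski's inequality, since $1-\omega=1/(1+v)$. The mean of $g_t$ is $\frac12(\eta^\omega\theta_j+s_t)$.

The steering term $s_t$ does not read any signal. So fixing all the $\theta_j$ and all signals gives a reward rule, and changing one signal gives an adjacent rule.

**Step 2: the regret is large if the actions reveal little.** Let $\hat\theta_j=\mathbb E[\theta_j\mid\theta_{1:j-1},x_{1:jn}]$. Suppose that

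$$V_j:=\mathbb E\|\hat\theta_j\|_2^2\le d/100\quad\text{for every }j.\tag{11}$$

We have $\mathbb E\langle s_t,u-x_t\rangle=\mathbb E\|\bar u_t-\bar x_t\|_1\ge-\eta^\omega\,\mathbb E\langle\theta_j,\bar u_t-\bar x_t\rangle$. Comparing the learner with $u$ therefore gives

$$2\mathcal R_T\ge\eta^\omega\sum_j\sum_{t\text{ in window }j}\mathbb E\big[\langle\theta_j,u\rangle-\langle\theta_j,\bar u_t\rangle-\langle\theta_j,x_t-\bar x_t\rangle\big].$$

We bound the three terms in turn.

*First term.* Let $\Sigma=\sum_j\theta_j(1)$. Then $\mathbb E\Sigma^2=N/3$ and $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. By Hölder's inequality, the first terms sum to $n\,\mathbb E|\Sigma|\ge n\sqrt N/3$.

*Second term.* Let $u_j=\mathbb E[u\mid\theta_{1:j}]$. The play through window $j$ does not use later $\theta$'s, so $\bar u_t-u_{j-1}=\mathbb E[u_j-u_{j-1}\mid\mathcal F_t]$. Also $\mathbb E\langle\theta_j,u_{j-1}\rangle=0$. Hence

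$$\mathbb E\langle\theta_j,\bar u_t\rangle=\mathbb E\langle\hat\theta_j,\bar u_t-u_{j-1}\rangle\le\sqrt{V_j\,\mathbb E\|u_j-u_{j-1}\|_2^2}.$$

Martingale increments are orthogonal, so $\sum_j\mathbb E\|u_j-u_{j-1}\|_2^2\le\mathbb E\|u\|_2^2=1/d$. By Cauchy–Schwarz, the second terms sum to at most $n\sqrt N/10$.

*Third term.* The vectors $x_t-\bar x_t$ are martingale differences with second moment at most $1$. Within window $j$ they are functions of $(\theta_{1:j-1},x_{1:jn})$. So

$$\mathbb E\Big\langle\theta_j,\sum_t(x_t-\bar x_t)\Big\rangle=\mathbb E\Big\langle\hat\theta_j,\sum_t(x_t-\bar x_t)\Big\rangle\le\sqrt{V_jn}.$$

Since $dN\le n$, the third terms sum to at most $N\sqrt{dn}/10\le n\sqrt N/10$.

As $\eta^\omega\ge10^{-3}\alpha(n)$, condition (11) implies

$$\mathcal R_T\ge\eta^\omega n\sqrt N/15=\Omega(\Gamma(M)).$$

The comparator $u$ is determined before play. Fixing a suitable value of $\theta_{1:N}$ therefore gives the same bound with the maximum outside the expectation.

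**Step 3: two tools.** Fix a window and drop the index $j$. The function $F(\vartheta)=\mathbb E[\hat\theta(i)\mid\theta(i)=\vartheta]$ depends on $\vartheta$ only through the weights $\prod_t(1+\vartheta z_t(i))/2$. Differentiating gives

$$(1-\vartheta^2)F'(\vartheta)=\mathbb E\Big[\hat\theta(i)\sum_t(z_t(i)-\vartheta)\ \Big|\ \theta(i)=\vartheta\Big].$$

By integration by parts, the left side has mean $2\,\mathbb E[\theta(i)\hat\theta(i)]=2\,\mathbb E\hat\theta(i)^2$. Summing over $i$ gives the fingerprinting identity

$$2V=\sum_t\mathbb E\big[\xi_t\langle\hat\theta,z_t-\theta\rangle\big].\tag{12}$$

We may insert $\xi_t$ because $z_t$ is unused when $\xi_t=0$.

Next, consider a second run in which $z_t$ is replaced by a fresh copy with the same mean. Let $\varphi$ be a function of the actions, the $\theta$'s and the original signals, with $|\varphi|\le A\xi_t$. Let $\varphi'$ be its value at the actions of the second run. Condition on the $\theta$'s, all signals and the fresh copy, and apply DP to the positive and negative parts of $\varphi$. Since $e^\epsilon-1\le2\epsilon$,

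$$\mathbb E\varphi\le\mathbb E\varphi'+2\epsilon\,\mathbb E|\varphi'|+2A\eta\delta.\tag{13}$$

**Step 4: bandit feedback.** The learner observes only the coordinate $i_t$ of $g_t$ that it plays. All other coordinates contribute zero to (12). Take $\varphi=\xi_t\,\hat\theta(i_t)(z_t(i_t)-\theta(i_t))$, with $\varphi=0$ for the leftover arm, and $A=2$.

Given the $\theta$'s, the original $z_t$ is independent of $\xi_t$ and the second run. So $\mathbb E\varphi'=0$ and $\mathbb E|\varphi'|\le\eta$. By (12), (13) and $\delta\le\epsilon$,

$$V\le\nu(\epsilon+2\delta)\le3\epsilon\nu.$$

With $M=K/\epsilon$, this is at most $3K/1000\le d/100$. Thus (11) holds. ∎

## C OMITTED PROOFS FOR SECTION 5 (experts)

### Proof of Theorem 4

We reveal all actions and all vectors $U_I$. Given this transcript, changing round $t$ affects at most $m$ of the noisy sums. Among the action probabilities, it affects only those in the batch of $t$.

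*Pure DP.* A level-$\ell$ sum has $\ell_1$-sensitivity $2KB_\ell=2\epsilon n_\ell\alpha_\ell$. The Laplace factors therefore change by at most $e^{\epsilon/2}$ in total.

The actions of the batch have probability $\mathbb Ef(y+W)$, where $y$ lists its truncated rewards and $f$ is the product of the $n_0$ sampling probabilities. The change in $y$ lies in $2\,\mathrm{conv}(\mathcal V)$. Along $w\in\mathcal V$, the second derivative of each log-probability is minus the variance of a variable bounded by $B_0/\lambda$. By (3) and $H\le2KL$,

$$-\frac{d^2}{d\theta^2}\log f\le\frac{n_0B_0^2}{\lambda^2}\le\frac{9\epsilon^2\Gamma^2}{K\lambda^2}\le\frac{\epsilon^2}{32H}.$$

Lemma 2 bounds the change in this factor by $e^{\epsilon/2}$.

*Approximate DP.* We use four facts about zero-concentrated DP (zCDP), from Bun and Steinke (2016):

- An $\epsilon_0$-DP step is $\epsilon_0^2/2$-zCDP.
- Adding Gaussian noise of variance $\varsigma^2$ to a query of $\ell_2$-sensitivity $s$ is $s^2/(2\varsigma^2)$-zCDP.
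- The parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

Given the same transcript prefix, two adjacent rules produce the same rewards outside round $t$, so composition applies. Each affected sum has $\ell_2$-sensitivity $2\sqrt KB_\ell=2\epsilon n_\ell\alpha_\ell$. Together these sums cost at most $\epsilon^2/(18L_\delta)$.

Each affected action is $(4B_0/\lambda)$-DP. By (3), together they cost at most

$$8n_0B_0^2/\lambda^2\le72\epsilon^2\Gamma^2/\lambda^2\le\epsilon^2/(18L_\delta).$$

The total is at most $\epsilon^2/(9L_\delta)$, which gives $(\epsilon,\delta)$-DP. ∎

### Proof of Theorem 5

Let $z_t=[r_t]_{B_0}$, $\beta_t=\mu_t-\mathbb E[z_t\mid\text{past}]$ and $\hat G_j=\sum_{t\in j}z_t$. Let $\bar p_t$ be the sampling distribution computed without the phantom. Define

$$X_j=\sum_{t\in j}\langle\bar p_t-q_j,z_t+\beta_t\rangle,\qquad Z_j=\frac1\lambda\Big(n_0^2\alpha_0^2+\sum_{t\in j}\langle\bar p_t,z_t^2\rangle\Big).$$

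Inequality (6) holds as before. By Lemma 5 and (3), $\sum_j\mathbb EZ_j=O((T+\Gamma^2)/\lambda)=O(\lambda)$. Define $Q$ as before, and let $u$ be the point mass on the best expert.

Since $B_0\le\lambda$, Lemma 6 applies with prior $q_j$ and $\sigma=\lambda$. With $x=q_j$ it gives $X_j+Z_j\ge0$, so $Q\le2T$. With $x=q_{j+1}$ it gives

$$\langle\Delta_j,\hat G_j\rangle\le X_j+Z_j+2\lambda D_j.$$

Apply Lemmas 4 and 5 and the tail bounds for the noise. With probability at least $1-1/T$, every coordinate of every level-$\ell$ estimate has error $O(L^2(\sqrt{n_\ell}+n_\ell\alpha_\ell))$. For Gaussian noise the second summand has an extra factor $\sqrt{L_\delta}$. By (3), on this event

$$\|\hat G_j-G_j\|_\infty\le\lambda\gamma_0,\qquad\|U_I-G_I\|_\infty\le\lambda\gamma_\ell.$$

Pinsker's inequality then gives

$$\langle\Delta_j,G_j-\hat G_j\rangle\le\lambda(D_j+\gamma_0^2/2),\qquad\langle\Delta_{I'},G_I-U_I\rangle\le\lambda(D_{I'}+\gamma_\ell^2/2).$$

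In Lemma 1, these divergence terms total at most $4\lambda\mathcal D=\Lambda\mathcal D$. Hence, on this event,

$$Q\le4(m+1)\lambda\log K+(m+1)\lambda=O(L^2\lambda).$$

The complementary event contributes at most $2$ to $\mathbb EQ$. ∎

### Proof of Theorem 6

The bound $\Omega(\sqrt T)$ holds without privacy (Cesa-Bianchi and Lugosi, 2006). For the privacy term, use the adversary from the proof of Theorem 3. It remains to verify (11) under full information.

*Pure DP, $M=K/\epsilon$.* Condition on $\theta_{1:j-1}$. Let $P_0$ be the law of $x_{1:jn}$ when every $\xi_t$ in window $j$ is set to zero. By group privacy, the law of $x_{1:jn}$ given the signals of window $j$ is pointwise at most $\exp(\epsilon\sum_t\xi_t)P_0$. Its KL divergence from $P_0$ is therefore at most $\epsilon\sum_t\xi_t$. Averaging and using convexity of KL bounds the mutual information:

$$I(\theta_j;\,x_{1:jn}\mid\theta_{1:j-1})\le\epsilon\nu.$$

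The prior satisfies $\log\mathbb Ee^{\langle y,\theta_j\rangle}\le\|y\|_2^2/2$ for every $y$. By the Donsker–Varadhan inequality, a posterior with mean $\hat\theta_j$ has divergence at least $\|\hat\theta_j\|_2^2/2$ from the prior. Hence

$$V_j\le2\epsilon\nu\le2K/1000\le d/100.$$

*Approximate DP, $M=\sqrt K/\epsilon$.* In (13), take $\varphi=\xi_t\langle\hat\theta,z_t-\theta\rangle$ and $A=2d$. Given the $\theta$'s, $\xi_t$ and the second run, the coordinates of $z_t-\theta$ are independent and centered, with variance at most $1$. The pair $(\xi_t,\hat\theta)$ has the same law in both runs. So $\mathbb E\varphi'=0$ and $\mathbb E|\varphi'|\le\mathbb E[\xi_t\|\hat\theta\|_2]$.

Since $\mathbb E(\sum_t\xi_t)^2\le\nu^2+\nu$, identity (12) and Cauchy–Schwarz give

$$2V\le2\epsilon\sqrt{(\nu^2+\nu)V}+4d\nu\delta\le V+\epsilon^2(\nu^2+\nu)+4d\nu\delta.$$

Finally, $\epsilon\nu\le10^{-3}\sqrt K$ and $\nu\delta\le10^{-3}$. Therefore

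$$V\le10^{-6}K+10^{-3}\sqrt K+4\cdot10^{-3}d\le d/100,$$

which is (11). ∎
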